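# Module identification without a known noise correlation structure in generic strictly proper dynamic networks

Claude

*Autonomous unpublished manuscript*

**Abstract**—Direct methods for identifying a module in a dynamic network rely on prior knowledge of which disturbances are uncorrelated. If this knowledge is wrong, biased modules may absorb the error and still fit the data. We show how this can be excluded for networks with stable, strictly proper modules, full-rank noise and a stable unmeasured part. On an open and dense set of such networks, every local model that passes a residual test and a single-frequency rank test postulates only zero correlations that are true, whatever its order. Under conditions on the inputs of the target node and on the unmeasured nodes upstream of it, the model also contains the true target module. Only second-order statistics are used. If the in-neighbors of the predicted nodes are measured and the true local model passes both tests, their correlation structure is recovered even when the topology is unknown. A cut condition is then necessary and sufficient for generic recovery of the modules by sparsity. For sequentially identifiable structures of bounded in-degree, the reconstruction requires a polynomial number of linear systems.

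## I. Introduction

Dynamic networks describe a collection of signals that are coupled by transfer functions, called modules. Data can be used to reconstruct the topology of such a network [7], to identify all of its modules [4], [5], or to identify a single module from local measurements [2], [3], [6].

For the last problem, Ramaswamy and Van den Hof [1] developed a direct method that admits correlated disturbances. Confounding variables are handled by predicting additional node signals or by adding inputs. The choice of these signals rests on the Boolean correlation structure of the noise, which is assumed known. Its estimation from data is left there as a further step.

This assumption is hard to justify in practice. The topology may follow from the design of a plant, but the disturbances represent what has not been modelled. It is also unclear whether the assumption can be checked. In a static Gaussian model, a regression with a confounded input fits as well as one with an unconfounded input. Modules of unrestricted order seem to offer even more room for hiding an error.

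In this paper we show that the stability of the modules removes this room. We formulate two tests that involve only the fitted model and the measured signals. For generic strictly proper networks, a model that passes both contains no false zero correlation. Under conditions that depend only on the topology, it also contains the true target module (Theorem 2). The correlation structure can then be guessed and tested, and a model set may contain wrong structures without loss of consistency (Theorem 3). With measured in-neighbors and a rank condition on the true structure, the topology need not be known either (Theorems 4 and 5). No result uses external excitation, higher-order statistics or a preference for low model orders.

Section II introduces the setup and Section III reviews earlier work. The tests are defined in Section IV. Sections V and VI contain the main results, and Section VII gives an algorithm. All proofs are in the appendices.

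## II. Network and identification setup

We consider a network with nodes $\mathcal L=\{1,\dots,L\}$,

$$w(t)=G(q)w(t)+v(t).\tag{1}$$

All transfer functions are real rational, and $X^*(z)=X(1/z)^T$. Stable means proper with all poles in $|z|<1$. The nodes in $\mathcal D$ are measured and those in $\mathcal Z=\mathcal L\setminus\mathcal D$ are not. The following is assumed throughout:

- $G$ has zero diagonal and is stable and strictly proper.
- $(I-G)^{-1}$ and $(I-G_{\mathcal{ZZ}})^{-1}$ are stable.
- $v$ is a zero-mean stationary process whose rational spectrum $\Phi$ is positive definite on the unit circle.

A measured stationary excitation, if present, can be treated as a node without in-neighbors.

The *topology* consists of sets $\mathcal N_k$ such that $G_{ka}=0$ for $a\notin\mathcal N_k$. The *correlation structure* is a reflexive and symmetric relation $\sim$ such that $\Phi_{ab}=0$ unless $a\sim b$.

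Eliminating $w_{\mathcal Z}$, which is known as immersion [3], gives $Fw_{\mathcal D}=\Gamma v$ with

$$F=I-G_{\mathcal{DD}}-G_{\mathcal{DZ}}(I-G_{\mathcal{ZZ}})^{-1}G_{\mathcal{ZD}},\qquad \Gamma=\begin{bmatrix}I&G_{\mathcal{DZ}}(I-G_{\mathcal{ZZ}})^{-1}\end{bmatrix}.\tag{2}$$

The immersed modules into $w_j$ are $\bar G_{ja}=-F_{ja}/F_{jj}$, $a\ne j$. They vanish outside the set $\bar{\mathcal N}_j$ of measured nodes $a\ne j$ that have a path to $j$ without measured intermediate nodes.

The target module satisfies $\bar G_{ji}=G_{ji}$ under the *parallel path and loop condition* [3]. This requires a measured intermediate node on every other path from $i$ to $j$ and on every loop through $j$.

The matrix $F$ is monic and stable, and its inverse $[(I-G)^{-1}]_{\mathcal{DD}}$ is stable. The innovation $\xi$ of $w_{\mathcal D}$ is therefore given by

$$\xi=H^{-1}Fw_{\mathcal D},\qquad \breve\Phi:=\Gamma\Phi\Gamma^*=H\Lambda H^*,\tag{3}$$

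where $H$ is monic, stable and stably invertible, and $\Lambda=\operatorname{cov}(\xi)$.

A *model structure* consists of three choices made by the user:

- a set $\mathcal Y\subseteq\mathcal D$ of predicted nodes, with $\mathcal U=\mathcal D\setminus\mathcal Y$;
- input sets $\hat{\mathcal N}_k\subseteq\mathcal D\setminus\{k\}$ for $k\in\mathcal Y$;
- a symmetric set $\hat{\mathcal O}$ of pairs of distinct nodes in $\mathcal Y$ whose disturbances are postulated to be uncorrelated.

A *model* with this structure is a triple $(\hat G,\hat H,\hat\Lambda)$ of any order. Here $\hat G$ is a stable, strictly proper $\mathcal Y\times\mathcal D$ matrix whose row $k$ is supported on $\hat{\mathcal N}_k$. The noise model $\hat H$ is monic, stable and stably invertible, $\hat\Lambda>0$, and $\hat\Phi=\hat H\hat\Lambda\hat H^*$ vanishes on $\hat{\mathcal O}$. The prediction error is

$$\varepsilon=\hat H^{-1}\hat Fw_{\mathcal D},\qquad \hat F=\begin{bmatrix}I&0\end{bmatrix}-\hat G.\tag{4}$$

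For $\hat{\mathcal O}=\emptyset$ this is a predictor model of the type used in [1].

## III. Available results and problem specification

The closest earlier results are the following.

- The method of [1] and the identifiability conditions of [4], [6] start from a given noise structure. The informativity condition of [1] also calls for external excitation whenever some node is both an input and an output.
- In [8] the zero pattern of the noise model is estimated for a known topology, under informativity conditions on the excitation signals. In [9] topology and noise correlations are obtained from a sparse plus low-rank decomposition, under assumptions that make this decomposition unique.
- Sims [10] proposed one-sidedness of a regression as a test of exogeneity. It is also classical that uncorrelated noises in a loop with delays lead to a block-diagonal innovation covariance [11]. Both facts are consequences of unconfoundedness, whereas we need converses.
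- The half-trek criterion [12] and its frequency-domain counterpart [13] identify coefficients when the graph is known. In [13] it is also shown that the spectrum generically determines the Markov equivalence class of an acyclic graph.
- For static *non-Gaussian* models, bow-free acyclic graphs can be reconstructed [14], and identifiability for a known graph is characterized in [15]. These results rest on independence of the disturbances and do not apply to Gaussian data.

Our problem is to decide when a model that fits the second-order statistics can be trusted, although its assumptions on the noise were only guessed.

**Example 1.** Let $w_1=v_1$, $w_2=G_{21}w_1+v_2$ and $w_3=v_3$, with $1\sim2$ and $1\sim3$. With an unrestricted noise model, every $\hat G_{21}$ fits the data. Postulating that the disturbances on nodes 2 and 3 are uncorrelated forces

$$\hat G_{21}=G_{21}+\Phi_{23}/\Phi_{13}.\tag{5}$$

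At each single frequency the fit is exact, whether or not the postulate is true. If it is false, however, the right-hand side of (5) has no reason to be stable. □

In a general network the bias solves coupled equations in $\hat G$ and $\hat G^*$. Example 2 will show that such equations can have stable solutions on an open set of networks, so a further condition is needed.

## IV. Concepts and notation

For $k\in\mathcal D$, let $\mathcal S_k$ consist of $k$ and all unmeasured nodes that have a path to $k$ without measured intermediate nodes. Row $k$ of $\Gamma$ is supported on $\mathcal S_k$.

**Definition 1 (confounded and shallow nodes).** Measured nodes $k\ne l$ are *confounded* if $a\sim b$ for some $a\in\mathcal S_k$ and $b\in\mathcal S_l$. Node $k$ is *shallow* if $\mathcal S_k\subseteq\{k\}\cup\mathcal N_k$. □

The first notion covers the direct and indirect confounding of [1], expressed in terms of $\Phi$. A node whose in-neighbors are measured is shallow. All measured nodes are shallow if no module connects two unmeasured nodes, as is the case for hidden common noise sources.

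**Definition 2 (generic networks).** Fix a topology, a correlation structure and $\mathcal D$. For $\rho>1$, consider all corresponding networks, of all orders, for which $G$ and $\Phi$ have no poles in $1/\rho\le|z|\le\rho$. Equip this set with the maximum norm of $(G,\Phi)$ on that annulus. A property holds *generically* if, for every $\rho>1$, it holds on an open and dense subset. □

**Definition 3 (validated model).** A model passes the *residual test* if $\varepsilon(t)$ has covariance $\hat\Lambda$ and is uncorrelated with $w_{\mathcal U}(t)$ and with $w_{\mathcal D}(t-\tau)$ for all $\tau\ge1$.

It passes the *rank test* if, at some frequency, $\Delta=0$ is the only complex $\mathcal Y\times\mathcal Y$ matrix that satisfies

$$(\Delta\hat F)_{ka}=0\qquad(k\in\mathcal Y,\ a\in\mathcal D\setminus\hat{\mathcal N}_k),\tag{6a}$$

$$(\Delta\hat\Phi+\hat\Phi\Delta^*)_{kl}=0\qquad((k,l)\in\hat{\mathcal O}).\tag{6b}$$

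A model that passes both tests is *validated*. □

Premultiplying the model equations by $I+\Delta$ does not change the prediction error. The rank test states that, to first order, no such change preserves the model structure. It is a finite real-linear system that involves only the model.

## V. Main results – Line of reasoning

The argument has four steps.

1. The residual test excludes confounding between $\mathcal Y$ and $\mathcal U$. The model equations are then the true equations, premultiplied by a stable matrix $U$.
2. By the rank test, the entries of $U$ are algebraic functions of $G$, $G^*$ and $\Phi$.
3. An algebraic function that depends on $\Phi$ is generically not stable. Hence $U$ cannot adapt to the disturbance spectrum.
4. A postulated zero therefore cannot result from a cancellation between correlations. This determines the zeros and the modules.

## VI. Main results – Derivations

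### A. Detection of confounding (Step 1)

**Theorem 1.** Generically, the following holds for every $\mathcal A\subseteq\mathcal D$: $\Lambda_{\mathcal A,\mathcal D\setminus\mathcal A}=0$ if and only if no node in $\mathcal A$ is confounded with a node in $\mathcal D\setminus\mathcal A$.

**Proof:** See Appendix B.

Thus confounding at any time lag becomes visible in the covariance of the innovations at lag zero. With confounding as in Definition 1, the graph property in Theorem 1 is Condition 2 of [1]. That condition can therefore be checked from the measured signals.

### B. Absence of cancellations (Steps 2–3)

Let $F_{\mathcal Y}$ and $\Gamma_{\mathcal Y}$ denote the rows of $F$ and $\Gamma$ in $\mathcal Y$.

**Proposition 1.** Generically, for every validated model there is a monic, stable and stably invertible $U$ such that

$$\hat F=UF_{\mathcal Y},\qquad \hat\Phi=R\Phi R^*,\qquad R=U\Gamma_{\mathcal Y},\tag{7}$$

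and

$$R_{ka}=0\ \text{ or }\ R_{lb}=0\qquad\text{whenever }(k,l)\in\hat{\mathcal O}\text{ and }a\sim b.\tag{8}$$

**Proof:** See Appendix C.

The model only requires the sum $\sum_{a\sim b}R_{ka}\Phi_{ab}R_{lb}^*$ to vanish, but by (8) each term does. The static analogue of (8) is the genericity condition of [15, Assumption 1], which extends the Darmois–Skitovich theorem. There it comes from non-Gaussianity, and here from stability.

### C. Identification results (Step 4)

**Theorem 2 (validation).** For any topology and correlation structure, the following holds generically, simultaneously for all validated models.

a. No node in $\mathcal Y$ is confounded with a node in $\mathcal U$.

b. If $(k,l)\in\hat{\mathcal O}$, then $k\not\sim l$. If $k$ and $l$ are also shallow, they are not confounded.

c. Let $j\in\mathcal Y$ satisfy $\bar{\mathcal N}_j\subseteq\hat{\mathcal N}_j$. Suppose that $j$ is shallow or occurs in no pair of $\hat{\mathcal O}$. Then $\hat G_{ja}=\bar G_{ja}$ for all measured $a\ne j$. In particular, $\hat G_{ji}=G_{ji}$ under the parallel path and loop condition.

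**Proof:** See Appendix D.

The hypotheses of part c do not mention the true correlation structure. One may therefore optimize over several structures at once.

**Theorem 3 (consistency).** Let the network belong to the generic set of Theorem 2, and let $v$ be Gaussian. Let $\mathcal M$ be a finite union of model sets with a common $\mathcal Y$. Suppose that:

- each set is parametrized over a compact domain, continuously in the maximum norm on the unit circle, with uniformly stable filters $\hat H^{-1}\hat F$;
- every model in $\mathcal M$ passes the rank test and satisfies the hypotheses of Theorem 2c;
- some model in $\mathcal M$ passes the residual test.

Then any minimizers over $\mathcal M$ of

$$\log\det\hat\Lambda+\frac1N\sum_{t=1}^N\varepsilon(t)^T\hat\Lambda^{-1}\varepsilon(t)\tag{9}$$

satisfy $\hat G_{ja}\to\bar G_{ja}$ for all measured $a\neq j$, with probability one as $N\to\infty$.

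**Proof:** See Appendix D.

The next examples show that two hypotheses of Theorem 2 cannot be dropped.

**Example 2 (a unique fit is not enough).** Take four measured nodes with modules $G_{31}$ and $G_{42}$. All disturbances may be correlated, except that $1\not\sim2$. Use the true topology and postulate zeros at $(1,2)$ and $(3,4)$. With $x=G_{31}-\hat G_{31}$ and $y=G_{42}-\hat G_{42}$, the false zero requires

$$\Phi_{34}+x\Phi_{14}+\Phi_{32}y^*=0 .$$

Consider networks near one with $\Phi_{14}=cz$ and $\Phi_{32}=\Phi_{34}=c\ne0$. The ratio $\Phi_{14}/\Phi_{32}$ has winding number one. It thus equals $z\alpha/\beta^*$ with $\alpha,\beta$ stable and stably invertible, and the equation becomes

$$z\alpha x+(\beta y)^*=-\beta^*\Phi_{34}/\Phi_{32}.$$

Splitting the right-hand side into its causal and strictly anticausal parts gives exactly one stable, strictly proper solution, and it is nonzero. So on an open set of networks, exactly one model with this structure passes the residual test, and it is biased. The rank test rejects it, since (6b) imposes one complex equation on two complex unknowns. □

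**Example 3 (a node that is not shallow).** Let nodes 1, 2, 3 be measured and nodes 4, 5 unmeasured. The modules are $G_{21},G_{14},G_{54},G_{25}$, and the only correlation is $3\sim4$. The model structure of Example 1 gives

$$\hat G_{21}=G_{21}+G_{25}G_{54}/G_{14}.$$

This model is validated on the open set where $zG_{14}$ is stably invertible and $\Phi_{43}\neq0$. □

### D. Reconstruction with unknown topology

We now consider the *full input case*. Here all in-neighbors of $\mathcal Y$ are measured, and there is no confounding between $\mathcal Y$ and $\mathcal U$. If all nodes are measured, Theorem 1 shows that generically each connected component of the graph of $\Lambda$ is such a set $\mathcal Y$.

Let $\mathcal O$ be the set of pairs in $\mathcal Y$ with $k\not\sim l$. The true structure $(\mathcal Y,\{\mathcal N_k\},\mathcal O)$ is called *regular* if (6) has only the zero solution for some numerical pair $(\hat F,\hat\Phi)$ with this structure. Each of the following conditions is sufficient.

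- No two nodes of $\mathcal Y$ are joined by more than one link, where each module and each correlation counts as a link. This follows by evaluating (6) at $G=0$, $\Phi=I$, as in the static result of [16].
- For every $k\in\mathcal Y$ there are $|\mathcal N_k|$ vertex-disjoint paths from $\mathcal U$ to $\mathcal N_k$. Indeed, $F_{\mathcal Y}$ annihilates the matrix obtained by stacking $(I-G_{\mathcal{YY}})^{-1}G_{\mathcal{YU}}$ on $I$. The rows $\mathcal N_k$ of this matrix are generically independent [5], so (6a) alone forces $\Delta=0$.

Feedback loops that leave $\mathcal Y$ are not restricted. For $j\in\mathcal Y$ and $\mathcal J\subseteq\mathcal Y$, define

$$\mathcal C_j=\{a\in\mathcal Y:\ a\sim l\Rightarrow j\sim l\text{ for all }l\in\mathcal Y\},\qquad \partial\mathcal J=\Big(\bigcup_{a\in\mathcal J}\mathcal N_a\Big)\setminus\mathcal J .$$

The comparison of neighborhoods in $\mathcal C_j$ also underlies the removable ancestors of [15].

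**Condition 1 (cut condition at $j$).** Every $\mathcal J$ with $j\in\mathcal J\subseteq\mathcal C_j$ and $\mathcal J\cap\mathcal N_j\ne\emptyset$ satisfies $|\partial\mathcal J|>|\mathcal N_j|$. □

**Theorem 4 (reconstruction).** Consider the full input case with a regular structure. Generically:

a. The true model is validated, and every validated model with predicted nodes $\mathcal Y$ has $\hat{\mathcal O}\subseteq\mathcal O$.

b. No other model with the true structure passes the residual test.

c. If Condition 1 holds at $j$, every validated model with predicted nodes $\mathcal Y$, with $\hat{\mathcal O}=\mathcal O$ and with $|\hat{\mathcal N}_j|\le|\mathcal N_j|$ has the true modules into $w_j$.

If Condition 1 fails at $j$, the conclusion of part c fails on a nonempty open set of networks.

**Proof:** See Appendix E.

The correlation structure is thus the largest validated zero set. Once it is found, the inputs of node $j$ are obtained by minimizing their number.

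Part b turns a rank computation into global uniqueness. Such an implication fails for static Gaussian models [12], and for identification from partial excitation and measurement [17].

**Example 4.** In Example 1 with $2\not\sim3$, the structure is regular and $\mathcal C_2=\{2\}$. The whole network is recovered without excitation, although the module is directly confounded. If instead $2\sim3$, the model (5) is generically rejected.

For the chain $1\to2\to3$ with $2\sim3$, Condition 1 fails at node 3 with $\mathcal J=\{2,3\}$. The correlation structure is still recovered, but $\hat G_{31}=G_{32}G_{21}$ is an equally sparse alternative to $G_{32}$. □

## VII. Algorithm for structure selection: full input case

A search over all structures can often be avoided. The following algorithm reuses accepted residuals as instruments, as in [12], [14], and takes stability as its acceptance test.

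Its inputs are an integer $d$, the covariance $\Lambda_{\mathcal{YY}}$, and the filter $W$ with $\xi_{\mathcal Y}=Ww_{\mathcal D}$. The last two are determined by the measured spectrum. We write $e_k$ for a unit row vector, and call rows $y,y'$ orthogonal if $y\Lambda_{\mathcal{YY}}y'^*=0$.

1. Start with an empty list of row vectors.
2. Choose $k\in\mathcal Y$, a set $\mathcal P\subseteq\mathcal D\setminus\{k\}$ of at most $d$ nodes, and a set $\mathcal I$ of at most $d$ listed rows. Solve
$$(yW)_a=\delta_{ka}\quad(a\notin\mathcal P),\qquad y\Lambda_{\mathcal{YY}}y'^*=0\quad(y'\in\mathcal I).\tag{10}$$
If the rational solution is unique and stable, with $y(\infty)=e_k$, list it as a row for $k$ unless it is already listed. Continue until every choice has been tried.
3. Declare $k$ and $l$ uncorrelated if some row for $k$ is orthogonal to some row for $l$.
4. Keep the rows for $j$ that are orthogonal to some row for each node declared uncorrelated with $j$. Among them, choose one for which $yW$ has the fewest nonzero entries, and return $\hat G_{ja}=-(yW)_a$ for $a\ne j$.

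We call the structure *sequential* if $\mathcal Y$ can be ordered so that, for each $k$, the equations

$$(uF_{\mathcal Y})_a=0\quad(a\notin\mathcal N_k),\qquad (u\Phi_{\mathcal{YY}})_l=0\quad(l\text{ earlier than }k,\ l\not\sim k)$$

imply $u=0$ for some numerical values of $G$ and $\Phi$. Induction along the order shows that a sequential structure is regular. The second sufficient condition in Section VI-D makes the structure sequential. So does the first, if the modules within $\mathcal Y$ form no cycle.

**Theorem 5.** In the full input case the following holds generically. The algorithm solves at most $|\mathcal D|^{O(d^2)}$ systems (10), and it declares only pairs in $\mathcal O$. If the structure is sequential and $|\mathcal N_k|\le d$ for all $k\in\mathcal Y$, it declares all of $\mathcal O$. It then returns the true modules at every node that satisfies Condition 1.

**Proof:** See Appendix F.

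## VIII. Discussion

Genericity is essential. In Example 1, the spectra $\Phi_{23}=c_1$ and $\Phi_{13}=c_2z$ produce a stable bias that no second-order test detects. A particular family of fixed order can thus consist entirely of exceptions. This is why Definition 2 allows perturbations of any order, and we make no claim about almost all parameters of a fixed-order family.

Close to the exceptional set, a wrong structure will be hard to reject. Theorem 3 is accordingly a pointwise result, and Theorem 5 concerns the exact predictor. Finite-sample guarantees, direct feedthrough terms and reconstruction of non-regular structures are not treated.

## IX. Conclusions

For generic strictly proper networks, the assumptions on noise correlation that support a local model can be verified by a residual test and a rank test. Under conditions on the topology alone, the same tests guarantee the target module. For regular structures with measured in-neighbors, the data determine the correlation structure, and a cut condition decides whether sparsity also determines the modules.

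## Appendix A: Two lemmas on generic networks

Let $\eta=(g,h,\phi)$ be a vector of $n$ independent complex variables. It contains $g_{ka}$ and $h_{ka}$ for every $a\in\mathcal N_k$, and $\phi_{ab}$ for every ordered pair $a\sim b$. A network defines the rational curve

$$\eta(z)=(G(z),G(1/z),\Phi(z)).$$

The standing assumptions persist under small perturbations, and finitely many generic properties hold jointly. In particular, we assume from now on that every module has a nonzero coefficient of $z^{-1}$.

**Lemma 1.** If $P(\eta)$ is a nonzero polynomial, then generically $P(\eta(z))\not\equiv0$.

**Proof:** The property is open, because it can be checked at one point of the unit circle.

For density, take a real $z_0>\rho$ at which $\eta$ is finite. Add small terms $\alpha z^{-1}+\beta z^{-2}$ to the modules and small constants to the diagonal of $\Phi$. For each correlated pair, add $\alpha+\beta z$ to $\Phi_{ab}$ and $\alpha+\beta z^{-1}$ to $\Phi_{ba}$. With independent coefficients, these perturbations move $\eta(z_0)$ over an open subset of $\mathbb R^n$. The polynomial $P$ cannot vanish on such a set. □

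Consequently, a fixed rational matrix in $\eta$ is generically defined along $\eta(z)$ and keeps its rank there.

**Lemma 2.** Let $P(\eta,x)$ be an irreducible complex polynomial that involves $x$ and some $\phi_{kl}$. Generically, no stable $f$ satisfies $P(\eta(z),f(z))\equiv0$.

**Proof:** Let $\lambda(\eta)$ be the leading coefficient of $P$ in $x$, and let $\mathbf e$ be the coordinate vector of $\phi_{kl}$. Since $P$ is irreducible, it is coprime to $\partial P/\partial\phi_{kl}$. Some polynomial combination of the two is therefore a nonzero polynomial $\mu(\eta)$.

We show that every nonempty open set of networks contains a nonempty open subset with the stated property.

*Step 1: adding a weak pole.* By Lemma 1, choose a network in the given set and a real $z_0>\rho$ such that $\eta_0=\eta(z_0)$ is finite and $\lambda(\eta_0)\mu(\eta_0)\ne0$. Let $c_1,\dots,c_m$ be the distinct roots of $P(\eta_0,\cdot)$.

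Since $\mu(\eta_0)\ne0$, each polynomial $t\mapsto P(\eta_0+t\mathbf e,c_s)$ is nonconstant. Fix a real $t\ne0$ at which none of them vanishes. Choose $\gamma>0$ such that the discs $B_s=\{|x-c_s|\le\gamma\}$ are disjoint and

$$P(\eta,x)\ne0\qquad\text{for }x\in\textstyle\bigcup_sB_s,\quad\|\eta-\eta_0-t\mathbf e\|\le\gamma.\tag{11}$$

Next choose $0<\delta<z_0-\rho$ so small that, for $|z-z_0|\le\delta$, the value $\eta(z)$ is finite, $\lambda(\eta(z))\ne0$, and all roots of $P(\eta(z),\cdot)$ lie in the interiors of the $B_s$.

Add $\epsilon/(z-z_0)$ to $\Phi_{kl}$ and $\epsilon/(z^{-1}-z_0)$ to $\Phi_{lk}$. For small real $\epsilon\ne0$, the new network is still in the given open set. Near $z_0$ its curve is

$$\eta_\epsilon(z)=\eta(z)+\frac{\epsilon}{z-z_0}\mathbf e+O(\epsilon).$$

Suppose that $f$ is holomorphic on $|z|>\rho$ and satisfies $P(\eta_\epsilon(z),f(z))\equiv0$ there. For small $\epsilon$, all roots of $P(\eta_\epsilon(z),\cdot)$ lie in $\bigcup_sB_s$ when $|z-z_0|=\delta$. This circle is connected, so $f$ maps it into a single $B_s$. By the maximum principle, $f$ maps the enclosed disc into the same $B_s$.

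For small $\epsilon$, the point $z=z_0+\epsilon/t$ lies in this disc, and $\eta_\epsilon(z)$ is within $\gamma$ of $\eta_0+t\mathbf e$. This contradicts (11). The required smallness of $\epsilon$ does not depend on $f$. We fix such an $\epsilon$, also small enough that $\lambda(\eta_\epsilon(z))\not\equiv0$.

*Step 2: nearby networks.* Suppose that networks with curves $\eta_\nu$ converge to the network just constructed, and that they admit stable solutions $f_\nu$. Choose $r\in(1,\rho)$ such that $\lambda(\eta_\epsilon(z))\ne0$ on $|z|=r$.

For large $\nu$, the roots of $P(\eta_\nu(z),\cdot)$ are uniformly bounded on this circle. By stability and the maximum principle, the $f_\nu$ are uniformly bounded on $|z|\ge r$. By Montel's theorem, a subsequence converges to a function $f$ that is holomorphic on $|z|>r$.

The identity $P(\eta_\epsilon(z),f(z))=0$ holds for $r<|z|<\rho$, and extends to $|z|>r$ by the identity theorem. This contradicts Step 1. □

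## Appendix B: Proof of Theorem 1

Without confounding between $\mathcal A$ and its complement, $\breve\Phi$ is block diagonal. By uniqueness of the factorization (3), so are $H$ and $\Lambda$.

For the converse, it suffices to show that $\Lambda_{kl}\ne0$ generically for each confounded pair $k,l$. We regard $F$ and $\Gamma$ as rational functions of $g$. The expansion of (2) in paths shows that $\Gamma_{ka}(g)\ne0$ exactly for $a\in\mathcal S_k$. Hence $\sum_{a\sim b}\Gamma_{ka}(g)\phi_{ab}\Gamma_{lb}(h)\ne0$, and by Lemma 1 we may assume $\breve\Phi_{kl}\ne0$.

For a positive definite spectrum $\Psi$, let $\Lambda(\Psi)$ denote its innovation covariance. It is the Schur complement of the past in the block Toeplitz covariance operator of the present and the past. This operator is linear in $\Psi$, bounded and uniformly positive. So $\Lambda(\cdot)$ is real analytic for the maximum norm on the unit circle, and $\Lambda_{kl}\ne0$ is an open property.

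Differentiating the Schur complement in the direction $\Psi'$ gives

$$\frac1{2\pi}\int_{-\pi}^{\pi}p\,\Psi'p^*\,d\omega,$$

where $p$ is the monic whitening filter of $\Psi$.

There is a diagonal $p$ such that $\kappa=\frac1{2\pi}\int p_k\breve\Phi_{kl}p_l^*\,d\omega\ne0$. If the constant Fourier coefficient of $\breve\Phi_{kl}$ is nonzero, take $p=I$. Otherwise replace $p_k$ or $p_l$ by $1+cz^{-\tau}$, with $0<c<\rho^{-\tau}$, so as to pick out a nonzero coefficient.

Put $\Psi=(p^*p)^{-1}$. Adding $s\Psi$ to $\Phi_{\mathcal{DD}}$ preserves the correlation structure and adds $s\Psi$ to $\breve\Phi$. Since $\Lambda(\Psi)=I$,

$$\Lambda_{kl}(\breve\Phi+s\Psi)=s\,\Lambda_{kl}(\Psi+\breve\Phi/s)\to\kappa\qquad(s\to\infty).$$

The left-hand side is analytic for $s>0$ and not identically zero. It is therefore nonzero for some arbitrarily small $s$, which proves density. □

## Appendix C: Proof of Proposition 1

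There are finitely many model structures, so we fix one. We use two standard facts on constructible sets [19]. Under a polynomial map, the dimension of a set is at most the dimension of its image plus the largest dimension of a fiber. The image of a set of dimension less than $m$ in $\mathbb C^m$ lies in a hypersurface.

*Step 1: the transformation.* The signal $\varepsilon(t)-w_{\mathcal Y}(t)$ is a linear function of the past of $w_{\mathcal D}$. The residual test thus gives $\varepsilon=\xi_{\mathcal Y}$, $\hat\Lambda=\Lambda_{\mathcal{YY}}$ and $\Lambda_{\mathcal{YU}}=0$.

By Theorem 1 there is no confounding between $\mathcal Y$ and $\mathcal U$, so $H$ is block diagonal. Since $w_{\mathcal D}$ has a positive definite spectrum, $\hat H^{-1}\hat F=H_{\mathcal{YY}}^{-1}F_{\mathcal Y}$. Then (7) holds with $U=\hat HH_{\mathcal{YY}}^{-1}$.

*Step 2: algebraicity.* With $V(z)=U(1/z)$, the point $(\eta(z),U(z),V(z))$ solves

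$$\begin{aligned}(UF_{\mathcal Y}(g))_{ka}=(VF_{\mathcal Y}(h))_{ka}&=\delta_{ka}&&(k\in\mathcal Y,\ a\notin\hat{\mathcal N}_k),\\ \big(U\Gamma_{\mathcal Y}(g)\,\phi\,\Gamma_{\mathcal Y}(h)^TV^T\big)_{kl}&=0&&((k,l)\in\hat{\mathcal O}).\end{aligned}\tag{12}$$

At a frequency where the rank test holds, vary $U$ and $V$ by $\Delta_1U$ and $\Delta_2V$. The linearized equations state that $\Delta_1$ and $\bar\Delta_2$ satisfy (6a), and that $\Delta_1\hat\Phi+\hat\Phi\Delta_2^T$ vanishes on $\hat{\mathcal O}$. Then $\Delta_1+\bar\Delta_2$ and $\sqrt{-1}(\Delta_1-\bar\Delta_2)$ both satisfy (6), so $\Delta_1=\Delta_2=0$.

The Jacobian of (12) with respect to $(U,V)$ therefore has full column rank at this frequency. Being rational in $z$, it has full column rank for all but finitely many $z$.

Let $\mathcal X$ be the set of all complex solutions $(\eta,U,V)$ of (12) at which this Jacobian has full column rank. For fixed $\eta$, these are isolated solutions of a polynomial system, so there are finitely many. Hence $\dim\mathcal X\le n$.

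It follows that a nonzero polynomial $P(\eta,x)$ vanishes on $\mathcal X$ whenever an entry of $U$ is substituted for $x$. This polynomial depends only on the true structure and the model structure.

*Step 3: removing the dependence on $\phi$.* Each entry of $U(z)$ is a stable root, along $\eta(z)$, of an irreducible factor of $P$. Generically, Lemma 1 excludes the factors without $x$, and Lemma 2 excludes those that involve both $x$ and $\phi$.

If no factors remain, there is no validated model. Otherwise let $Q(g,h,x)$ be their product, with leading coefficient $\lambda(g,h)$ in $x$. Replacing $z$ by $1/z$ interchanges $g$ with $h$ and $U$ with $V$. Along the curve we thus have

$$Q(g,h,U_{kl})=Q(h,g,V_{kl})=0\qquad(k,l\in\mathcal Y).\tag{13}$$

*Step 4: excluding cancellations.* For fixed $(g,h,U,V)$, the second line of (12) reads $\ell(\phi)=0$ with a linear map $\ell$. Let $\mathcal X'$ be the set of points $(\eta,U,V)$ that satisfy (13) together with

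$$\lambda(g,h)\lambda(h,g)\ne0,\qquad \ell\ne0,\qquad \ell(\phi)=0.$$

For each $(g,h)$ there are finitely many pairs $(U,V)$. For each of these, $\phi$ is confined to a proper subspace. Hence $\dim\mathcal X'<n$, and the $\eta$-components of $\mathcal X'$ lie in a hypersurface.

By Lemma 1, a generic curve meets this hypersurface for only finitely many $z$. Also $\lambda(g,h)\lambda(h,g)$ does not vanish identically along it. Therefore $\ell=0$ for all but finitely many $z$. The coefficient of $\phi_{ab}$ in component $(k,l)$ of $\ell$ is $R_{ka}(z)R_{lb}(1/z)$, which gives (8). □

## Appendix D: Proofs of Theorems 2 and 3

**Proof of Theorem 2:** Part a was shown in Step 1 of Appendix C.

Since $U=I+O(z^{-1})$ at infinity, $R_{kk}(\infty)=1$. For unmeasured $a$ we have $R_{ka}=G_{ka}+O(z^{-2})$. Hence $R_{ka}\ne0$ if $a=k$ or if $a$ is an unmeasured in-neighbor of $k$. For a shallow node this covers all of $\mathcal S_k$. Part b now follows from (8).

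For part c, let $\Delta$ be zero except for the row

$$\Delta_j=e_j-F_{jj}^{-1}e_jU^{-1}.$$

By (7), $\Delta_j\hat F=\hat F_j-F_{jj}^{-1}F_j$. This row is supported on $\hat{\mathcal N}_j$, so (6a) holds.

The only equations in (6b) that involve $\Delta_j$ are those for $(j,l)\in\hat{\mathcal O}$ and their conjugates. Their left-hand sides are

$$(\Delta_j\hat\Phi)_l=-F_{jj}^{-1}\sum_{a\in\mathcal S_j}\ \sum_{b\sim a}\Gamma_{ja}\Phi_{ab}R_{lb}^*.$$

If such a pair exists, then $j$ is shallow, so $R_{ja}\ne0$ for all $a\in\mathcal S_j$. By (8), every $R_{lb}$ in the sum is zero.

Thus $\Delta$ satisfies (6) wherever it is defined. By Step 2 of Appendix C, the rank test holds at all but finitely many frequencies. Hence $\Delta=0$ and $\hat F_j=F_{jj}^{-1}F_j$. □

**Proof of Theorem 3:** For a uniformly stable family of filters, the sample covariance of $\varepsilon$ converges with probability one to its stationary covariance, uniformly over the family [18, Chs. 2 and 8]. Hence (9) converges uniformly to

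$$\log\det\hat\Lambda+\operatorname{tr}\big[\hat\Lambda^{-1}\big(\Lambda_{\mathcal{YY}}+\operatorname{cov}(\varepsilon-\xi_{\mathcal Y})\big)\big].$$

This is at least $\log\det\Lambda_{\mathcal{YY}}+|\mathcal Y|$, with equality exactly when $\varepsilon=\xi_{\mathcal Y}$ and $\hat\Lambda=\Lambda_{\mathcal{YY}}$.

Because some model passes the residual test, the bound is attained and $\Lambda_{\mathcal{YU}}=0$. Every minimizer of the limit is therefore validated, and has the modules $\bar G_{ja}$ by Theorem 2c. By compactness and continuity, the estimates approach this set of minimizers. □

## Appendix E: Proof of Theorem 4

In the full input case, $F_{\mathcal Y}=[I\ \ 0]-G_{\mathcal{YD}}$, and $R$ equals $U$ padded with zero columns. By regularity and Lemma 1, the true model generically passes the rank test at all but finitely many frequencies. We first prove a lemma.

**Lemma 3.** Let the structure be regular and let Condition 1 hold at $j$. Generically, $u=e_j$ is the only stable row supported on $\mathcal C_j$ for which $u(\infty)=e_j$, $(uF_{\mathcal Y})_j=1$, and $uF_{\mathcal Y}$ has at most $|\mathcal N_j|+1$ nonzero entries.

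**Proof:** A square submatrix of $F_{\mathcal Y}$ whose pattern contains a perfect matching is generically nonsingular. This follows from Lemma 1, since different matchings give different monomials in $g$.

Let $\mathcal J$ be the support of $u$. The rows $\mathcal J$ of $F_{\mathcal Y}$ meet exactly the columns $\mathcal J\cup\partial\mathcal J$. Suppose that $uF_{\mathcal Y}$ vanishes in at least $|\mathcal J|$ of these columns.

Among those columns, choose a minimal nonempty set $\mathcal K$ that meets at most $|\mathcal K|$ rows of $\mathcal J$. By minimality it meets exactly $|\mathcal K|$ rows and satisfies Hall's condition. The corresponding submatrix is nonsingular, so $u$ vanishes on these rows. This contradicts the definition of $\mathcal J$.

Hence $uF_{\mathcal Y}$ has at least $|\partial\mathcal J|+1$ nonzero entries, and $|\partial\mathcal J|\le|\mathcal N_j|$. Condition 1 gives $\mathcal J\cap\mathcal N_j=\emptyset$. For $p\in\mathcal N_j$ it follows that

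$$(uF_{\mathcal Y})_p=-\sum_{a\in\mathcal J}u_aG_{ap}=-G_{jp}+O(z^{-2})\ne0.$$

So the support of $uF_{\mathcal Y}$ is exactly $\{j\}\cup\mathcal N_j$. The matrix $\Delta$ with row $j$ equal to $u-e_j$, and all other rows zero, then satisfies (6a) for the true model. It satisfies (6b) because $\mathcal J\subseteq\mathcal C_j$. Therefore $u=e_j$. □

*Part a.* The true model has $\varepsilon=\xi_{\mathcal Y}$, so it passes the residual test and is validated. The inclusion is Theorem 2b.

*Part b.* By Theorem 2c, a validated model with the true structure has the true modules. Then $U=I$, so it also has the true noise model. It remains to exclude models that fail the rank test.

For the true structure, (12) involves only the coordinates $\eta_{\mathcal Y}$ that belong to $G_{\mathcal{YD}}$ and $\Phi_{\mathcal{YY}}$. Call a value of $\eta_{\mathcal Y}$ singular if the Jacobian at $U=V=I$ is rank deficient. By regularity, the singular values lie in a hypersurface.

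Consider pairs of a nonsingular value $\eta_{\mathcal Y}$ and a singular value $\hat\eta_{\mathcal Y}$ that are transformed into each other by invertible matrices $U,V$. For given $\hat\eta_{\mathcal Y}$, each such $\eta_{\mathcal Y}$ comes from an isolated solution of (12) at $\hat\eta_{\mathcal Y}$, so there are finitely many. The first components of these pairs therefore also lie in a hypersurface.

A model with the true structure that passes the residual test and fails the rank test would place the curve $\eta_{\mathcal Y}(z)$ in that hypersurface. Lemma 1 excludes this.

*Part c.* Let $U_{ja}\ne0$ and $a\sim l$ with $l\in\mathcal Y$. Since $U_{ll}\ne0$, (8) shows that $(j,l)\notin\mathcal O$. Row $j$ of $U$ is thus supported on $\mathcal C_j$, and Lemma 3 applies.

*Necessity.* Let $\mathcal J$ violate Condition 1. Consider the nonempty open set of networks with $\|G\|_\infty<1$, with all modules nonzero, and for which the true model passes the rank test.

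Let $U$ equal the identity except for row $j$, which is $e_j(I-G_{\mathcal{JJ}})^{-1}$ padded with zeros. Then $U$ is monic and stable. Its determinant is a ratio of two principal minors of $I-G$, so it is also stably invertible.

Row $j$ of $UF_{\mathcal Y}$ equals one at $j$ and is otherwise supported on $\partial\mathcal J$. Since $\mathcal J\subseteq\mathcal C_j$, the matrix $U\Phi_{\mathcal{YY}}U^*$ vanishes on $\mathcal O$. With $\hat H=UH_{\mathcal{YY}}$ we obtain a model that passes the residual test. It has $\hat{\mathcal N}_j=\partial\mathcal J$ and omits the true modules from $\mathcal J\cap\mathcal N_j$.

To verify its rank test, fix a frequency at which the true model passes. Let $\mathcal V$ and $\hat{\mathcal V}$ be the real affine spaces of numerical pairs $(F,\Phi)$, with $\Phi$ Hermitian, that have the true and the new structure. Then $\dim\hat{\mathcal V}\le\dim\mathcal V$. The construction above defines, near the true pair, a smooth map

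$$\psi(F,\Phi)=(UF,U\Phi U^*)$$

from $\mathcal V$ to $\hat{\mathcal V}$.

Call a direction at $(F,\Phi)$ trivial if it has the form $(\Delta F,\Delta\Phi+\Phi\Delta^*)$. Since $F$ has full row rank, the rank test states that no nonzero direction within the structure is trivial.

The derivative of $\psi$ maps $(\delta F,\delta\Phi)$ to $(U\delta F,U\delta\Phi\,U^*)$ plus a trivial direction. So a direction is trivial exactly when its image is. The derivative is therefore injective, and by the dimension bound it is onto. Hence no nonzero direction in $\hat{\mathcal V}$ is trivial, and the new model is validated. □

## Appendix F: Proof of Theorem 5

Put $u=yH_{\mathcal{YY}}^{-1}$. This preserves stability and the value at infinity, and gives

$$yW=uF_{\mathcal Y},\qquad y\Lambda_{\mathcal{YY}}y'^*=u\Phi_{\mathcal{YY}}u'^*.$$

Call a row $u(g)$ *elementary* if it is the unique solution, over the rational functions of $g$, of

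$$(uF_{\mathcal Y}(g))_a=\delta_{ka}\quad(a\notin\mathcal P),\qquad u_b=0\quad(b\in\mathcal B),\tag{14}$$

for some $k,\mathcal P,\mathcal B$ with $|\mathcal P|,|\mathcal B|\le d$. There are at most $(|\mathcal D|+1)^{2d+1}$ elementary rows. Since $F_{\mathcal Y}$ has full row rank, the first group of equations in (14) leaves at most $d$ degrees of freedom.

We show by induction that every listed row corresponds to an elementary row evaluated at $G(z)$. If this holds for the rows in $\mathcal I$, then (10) is the specialization to $\eta(z)$ of the first group in (14) together with

$$u\,\phi_{\mathcal{YY}}\,u'(h)^T=0\qquad(u'\in\mathcal I).\tag{15}$$

There are finitely many such systems. By Lemma 1, specialization generically preserves the ranks of their coefficient matrices and augmented matrices. An accepted row is therefore the specialization of a unique solution $u(\eta)$.

Write an entry of $u(\eta)$ as $p_1/p_2$ in lowest terms. The polynomial $p_2x-p_1$ is irreducible and has a stable root along $\eta(z)$. By Lemma 2 it does not involve $\phi$.

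Comparing coefficients of $\phi$ in (15) shows that $u$ vanishes on

$$\mathcal B_0=\{a\in\mathcal Y:\ a\sim b\text{ and }u'_b\ne0\text{ for some }b\text{ and some }u'\in\mathcal I\}.$$

Conversely, vanishing on $\mathcal B_0$ implies (15). These conditions thus determine $u$ together with the first group in (14), and at most $d$ of them are needed. So $u$ is elementary. This bounds the length of the list, and with it the number of systems.

By Lemma 1, two elementary rows that are orthogonal along $\eta(z)$ satisfy (15) identically. Thus $u_au'_b=0$ for all $a\sim b$. Rows for $k$ and $l$ have $u_ku'_l\ne0$, so every declared pair satisfies $k\not\sim l$.

Now let the structure be sequential, with in-degrees at most $d$. Suppose that the true rows $e_l$ have been listed for all nodes before $k$. With $\mathcal P=\mathcal N_k$, at most $d$ of them suffice to make $u=e_k$ the unique solution. By induction all true rows are listed, so all of $\mathcal O$ is declared.

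Finally, the relations $u_au'_b=0$ show that every row kept in step 4 is supported on $\mathcal C_j$. The true row is among those kept. If Condition 1 holds at $j$, Lemma 3 shows that it is the one selected. □
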